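# INDUCTIVE INFERENCE UNDER CHEAP CHANGES OF THE DATA

Claude

*Autonomous unpublished manuscript*

Suppose that a method of inference discovers the law behind a sequence of observations. Two accidents ought not to defeat it. The instrument may add a systematic error that is much easier to compute than the law. Or the observations may be interleaved with other readings that are no harder to compute than the law. We ask which methods survive these accidents.

The setting is that of Gold [6] and of L. and M. Blum [1]. The Blums found a method that goes beyond enumeration: it extracts from the data, *a posteriori*, a bound on how long a hypothesis should be allowed to run. They proved that this method does everything a *strong* machine can do, that is, a machine that never settles on a wrong program for a recursive function. Other machines can do more, for instance by reading a program off the data, and the Blums asked for a characterization of their power. Later work found infinite hierarchies of still more powerful kinds of inference [3, 14].

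We show that either of two invariance assumptions collapses these hierarchies, and that what remains is the a posteriori method.

Theorem 1 concerns sets of 0-1 valued functions that are closed under adding cheap errors. The time allowed for an error must be a constructible bound, and it may lie below the running time of the function by any fixed effective gap. For such a set, inference by a finite team, identification by a strong machine, and mere effective meagerness are all equivalent. They hold exactly when the members have almost-everywhere lower bounds, of a kind defined below, that match their upper bounds.

Theorem 2 concerns sets of recursive functions that contain arbitrarily difficult functions and are closed under joins and under interleaving with data that are no harder. If a finite team infers such a set, then a strong machine identifies it. Conversely, every strongly identifiable set lies inside an identifiable set of this kind.

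The method also reaches far. One strong machine identifies, for all nondecreasing time-constructible $\tau$ at once, every language decidable in time $2^{\tau(n)}$ that no time-$\tau(n)$ algorithm decides correctly on infinitely many input lengths.

## 1. Introduction

We use a standard numbering $(\phi_i)$ of multitape Turing machines with binary input and output, and $\Phi_i(x)$ counts steps. Simulating $s$ steps of program $j$ on input $y$ takes time polynomial in $j+y+s$. Put
$$T_i(x)=x+2+\sum_{y\le x}\Phi_i(y),$$
which is $\infty$ if one of these computations diverges.

$R$ is the set of total recursive functions, and a *predicate* is a 0-1 valued member of $R$. For predicates, $f+g$ is the pointwise sum modulo 2. The *join* $f\oplus g$ takes the value $f(x)$ at $2x$ and $g(x)$ at $2x+1$.

A machine $M$ computes a conjecture $M(\sigma)$ from each finite sequence $\sigma$. It *identifies* $f$ if its conjectures on the initial segments of $f$ converge to a program for $f$. It is *strong* if it identifies every $f\in R$ on which it converges. (This is "strong on $R$" in [1]; the later term is "reliable".)

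For a recursive operator $\mathcal O:R\to R$, a function $f\in R$ is *$\mathcal O$-honest* if it has a program $i$ with $\Phi_i(x)\le\mathcal O(f,x)$ for almost all $x$. It is *everywhere $\mathcal O$-compressed* if it has a program $i$ such that $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})$ for all $x$ and all programs $j$ for $f$.

**Theorem A** ([1], Theorems 4 and 5). *For $S\subseteq R$ the following are equivalent: a strong machine identifies $S$; for some $\mathcal O$, every member of $S$ is $\mathcal O$-honest; for some $\mathcal O$, every member of $S$ is everywhere $\mathcal O$-compressed.*

We also use Minicozzi's *union theorem* ([1], §3): the union of two strongly identifiable sets is strongly identifiable.

We shall compare strong machines with a very liberal competitor. A *team* is a finite set of machines together with a number $q$. It *infers* $f$ if it has a member $M$ such that, for almost all initial segments $\sigma$ of $f$, the function $\phi_{M(\sigma)}$ is wrong or undefined on at most $q$ arguments. The conjectures need not converge, and the successful member may depend on $f$.

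This covers ordinary identification and behaviorally correct inference with boundedly many anomalies [3]. It covers the almost everywhere identification of [1], §8, since one can patch each conjecture with the data seen. By Pitt's theorem [13] that identification with probability above $1/(n+1)$ can be simulated by $n$ machines, it also covers identification with any fixed positive probability.

Two examples show what an invariance assumption has to accomplish.

**Example 1.** Call $f$ self-describing if the least $x$ with $f(x)=1$ is a program for $f$. These functions are identifiable, and so are the functions that are almost everywhere 0, but their union is not ([1], Example 3). The machine for the first set can be defeated by altering a single value.

**Example 2.** No *fixed* family of errors gets rid of self-description. Let $C=\{g_0,g_1,\dots\}$ be a recursively enumerable set of predicates closed under $+$, with $g_0=0$. We construct an identifiable set $S$ with $S+C=S$ that no strong machine identifies.

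Cut $N$ into consecutive intervals $I_n$ of length $n+1$. Choose effectively a word $v_n$ that differs on $I_n$ from each of $g_0,\dots,g_n$. For a predicate $z$, let $E(z)$ equal $v_n$ on $I_n$ if $z(n)=1$, and 0 there otherwise. Then $E$ is additive and injective, and $E(z)\in C$ only if $z$ is almost everywhere 0. Let $Z$ consist of the predicates $z$ having a program $e$ such that $z(2x)=1$ exactly when $e+1$ divides $x$. Put $S=E(Z)+C$.

Given $h\in E(z)+C$ with $z\in Z$, a machine finds in the limit the least $k$ for which $h+g_k$ has the form $E(z')$. Since $z'$ is a finite variant of $z$, it obtains $e$ in the limit. It then identifies $h$ by enumerating $E(\phi_e)+C$.

Now let $M$ be strong. Given $e$, build $z$ by finite extensions, with the prescribed values at even arguments, each extension making $M$ change its mind on $E(z)$. Such an extension always exists, for otherwise $M$ would converge to one index on two different recursive functions. By the recursion theorem we may take $e$ to be a program for $z$. Then $E(z)\in S$, and $M$ diverges on it.

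Bārzdiņš proposed excluding self-description by requiring identification of all images of a set under general recursive operators, and he conjectured that only enumeration would survive. Fulk [5] refuted this; see also [7]. Yet the requirement excludes the Blums' approximations to the halting problem, for natural complexity measures [15]. Ott and Stephan [12] gave a stricter requirement under which identification does reduce to enumeration, although teams and behaviorally correct machines remain more powerful. Our assumptions differ from these in that the permitted changes are measured against the complexity of the function being inferred.

For arbitrary identifiable sets, Wiehagen [16] gave an honesty characterization in which the operator need only be total on the set itself. Strong almost everywhere identification was studied in [8]. Here the conclusion will be the condition of Theorem A, with an operator total on all of $R$.

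## 2. Teams

This section locates functions on which a given team fails. It contains everything we need to know about teams.

Let the alphabet $A$ be $\{0,1\}$ or $N$. Let $u\in R$ take values in $A$, and let $I=\{ax+b\mid x\in N\}$ with $a\ge1$. The *frame* $[u,I]$ is the set of all $h\in A^N$ that agree with $u$ outside $I$. The frames with $a=1$ are the *cylinders*; we write $[\sigma]$ for the cylinder of all extensions of $\sigma$. An open set is *r.e.* if it is the union of an r.e. set of cylinders.

**Lemma 1.** *Fix a team, and let $\mathcal F$ be either the family of all frames or the family of all cylinders. There are $X\in\mathcal F$ and uniformly r.e. open sets $U_0\supseteq U_1\supseteq\cdots$ such that*

*(i) every $U_n$ meets every $Y\in\mathcal F$ with $Y\subseteq X$;*

*(ii) the team infers no function in $X\cap\bigcap_nU_n$.*

**Proof.** For a member $M$, let $U_{M,n}$ be the set of $h$ with an initial segment $\sigma$, of length at least $n$, such that $\phi_{M(\sigma)}$ converges to a value different from $h$ on at least $q+1$ arguments. These sets are uniformly r.e., open, and decreasing in $n$.

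Call $M$ *dead on* $Y$ if $Y\cap U_{M,n}=\emptyset$ for some $n$. Choose $X\in\mathcal F$ on which as many members as possible are dead, and call the other members *live*. Deadness passes to subsets, so no live member is dead on any $Y\in\mathcal F$ inside $X$. Let $U_n$ be the intersection of the $U_{M,n}$ over the live members.

If an open set meets $Y\in\mathcal F$, then the intersection contains a nonempty set $Y\cap[\sigma]$, which again belongs to $\mathcal F$. Applying this once for each live member proves (i).

No live member succeeds on a function in $\bigcap_nU_n$. Suppose that a dead member $M$, with $X\cap U_{M,n}=\emptyset$, succeeds on some $f\in X=[u,I]$. Take an initial segment $\sigma$ of $f$, of length at least $n$, whose conjecture has at most $q$ anomalies. Change $f$ at $q+1$ points of $I$ beyond $\sigma$ where this conjecture is correct. The result lies in $X\cap U_{M,n}$, a contradiction. This proves (ii). ∎

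A set $S$ of predicates is *effectively meager* if there are uniformly r.e. dense open sets $U_0\supseteq U_1\supseteq\cdots$ in $\{0,1\}^N$ whose intersection misses $S$. Informally, one can escape from $S$ by an effective finite extension argument.

**Lemma 2.** *Let $S$ be a set of predicates.*

*(a) If $S$ is closed under finite variants and a team infers $S$, then $S$ is effectively meager.*

*(b) If $S$ is effectively meager, there is a recursive sequence of nonempty binary words $w(p)$ such that each $f\in S$ contains $w(p)$ starting at position $p$ for only finitely many $p$.*

**Proof.** (a) Apply Lemma 1 to binary cylinders, obtaining $X=[\rho]$ and $U_n$. Let $U'_n$ be the set of $h$ that fall in $U_n$ when their first $|\rho|$ values are overwritten by $\rho$. These sets are uniformly r.e., open and decreasing, and they are dense by (i). A member of $S$ lying in all of them would have a finite variant contradicting (ii).

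(b) Go through the words $\sigma$ of length $p$ one at a time, using density to lengthen $w$ until $[\sigma w]$ lies in a cylinder enumerated into $U_p$. Let $w(p)$ be the final word, padded if it is empty. Any $f$ containing $w(p)$ at position $p$ lies in $U_p$, and a member of $S$ lies in only finitely many $U_p$. ∎

## 3. Stable Sets

We now treat the first accident, an error added to the data. All sets in this section consist of predicates.

A *clock* is a nondecreasing function $t$ with $t(x)\ge x+2$ that is computable in time polynomial in $t(x)$. For example, $T_i$ is a clock whenever $\phi_i$ is total. For any $s$ with $s(x)\ge x+2$, let $P(s)$ be the set of predicates having a program $k$ and a constant $c$ with $\Phi_k(x)\le s(x)^c$ for all $x$. This is a group under $+$, and it contains the predicates that are almost everywhere 0.

A *gap* is a recursive operator $G$ that takes all total functions to total functions, is monotone for the pointwise order, and satisfies $G(s)\ge s$. One example is $G(s)=2^s$. Another applies Ackermann's function to $\max\{s(y)\mid y\le2^x\}$.

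**Definition.** $S$ is *$G$-stable* if every $f\in S$ has a clock $t$ such that
$$f\in P(G(t))\qquad\text{and}\qquad f+P(t)\subseteq S.$$

Thus $f$ costs about $G(t)$ at most, and only errors costing about $t$ have to be tolerated. The larger the gap, the weaker the assumption. Every $G$-stable set is closed under finite variants.

The characterization uses lower bounds that hold on almost every block of inputs. A *block system* $B$ is a sequence $0=b_0<b_1<\cdots$ whose terms up to $y$ can be listed in time polynomial in $y$. Its $n$th block is $B_n=[b_n,b_{n+1})$. The *dyadic* system $b_n=2^n-1$ has the binary strings of length $n$ as its $n$th block. A block is *active* for $t$ if $b_{n+1}\le t(b_n)$, so that the clock allows enough time to read it.

**Definition.** $\mathrm{Tight}(B,G)$ is the set of predicates $f$ having a clock $t$ such that $f\in P(G(t))$ and no member of $P(t)$ coincides with $f$ on infinitely many active blocks.

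The number of exceptional blocks need not be bounded in any effective way.

**Theorem 1.** *Let $G$ be a gap.*

1. *For every block system $B$, the set $\mathrm{Tight}(B,G)$ is $G$-stable and a strong machine identifies it.*
2. *For every $G$-stable, effectively meager set $S$ there is a block system $B$ with $S\subseteq\mathrm{Tight}(B,G)$.*

Both halves adapt arguments about Turing oracles to time bounds. Kjos-Hanssen, Merkle and Stephan ([9], Theorem 5.1) use the waiting time until a partial recursive function agrees with an oracle to obtain a dominating function. The connection between meager sets and eventually different functions comes from set theory, notably from Bartoszyński, and was made effective by Rupprecht; see [2], Theorem 4.2.

**Proof.** 1. If $t$ witnesses that $f$ is tight and $g\in P(t)$, then $t$ also witnesses that $f+g$ is tight. So the set is $G$-stable.

Fix a pairing function with $\langle j,x\rangle\ge x$. Let $d$ be the following program.

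> $\phi_d(y)=$ "Find the $n=\langle j,x\rangle$ with $y\in B_n$. Run program $j$ on $y$."

The a posteriori bound is the time $d$ needs to reproduce a late block of the data.

> $\beta(f,x)=$ "Output the least $s$ for which there is an $n\ge x$ such that $b_{n+1}\le s$ and, for every $y\in B_n$, program $d$ outputs $f(y)$ within $s$ steps."

For each $s$ the condition is decidable from finitely many values of $f$. If $f=\phi_j\in R$, it holds for $n=\langle j,x\rangle$ and all large $s$. Hence $\beta$ is a recursive operator from $R$ to $R$. So is
$$\mathcal O(f,x)=G\big(\lambda y[\beta(f,y)+x],\,x\big)^{\,x}.$$
Let $M$ be a strong machine that identifies the $\mathcal O$-honest functions.

For a clock $t$, let $D_t(y)=1$ if $d$ outputs 1 on $y$ within $t(y)$ steps, and let $D_t(y)=0$ otherwise. Then $D_t\in P(t)$. It therefore suffices to prove:

> $(*)$ If $f\in P(G(t))$ and $f$ coincides with $D_t$ on only finitely many active blocks, then $M$ identifies $f$.

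Suppose that $\beta(f,x)\le t(x)$, and let $n\ge x$ be the block found. Since $x\le n\le b_n$, we have
$$b_{n+1}\le\beta(f,x)\le t(b_n)\le t(y)\qquad\text{for all }y\in B_n.$$
So this block is active, and $D_t=f$ on it. Under the hypothesis of $(*)$, this happens for only finitely many $x$.

Hence there is a constant $m$ with $t(y)\le\beta(f,y)+m$ for all $y$. Let $i$ be a program for $f$ with $\Phi_i\le G(t)^c$. By monotonicity of $G$, we have $\Phi_i(x)\le\mathcal O(f,x)$ for all $x\ge\max\{m,c\}$. Thus $f$ is $\mathcal O$-honest, which proves $(*)$.

2. Take the words $w(p)$ of Lemma 2(b). Let $c(p)\ge|w(p)|$ be the number of steps a fixed program takes to compute $w(p)$. Put
$$b_0=0,\qquad b_{n+1}=b_n+c(b_n).$$
To list the terms up to $y$, it is enough to run at most $y+1$ of these computations for $y$ steps each. So this is a block system $B$.

For a clock $t$, define a predicate $z_t$ as follows.

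> $z_t(y)=$ "Find the largest $b_n\le y$. Run the computation of $w(b_n)$ for $t(b_n)$ steps. If it halts and $y-b_n<|w(b_n)|$, output bit number $y-b_n$ of that word. Otherwise output 0."

Then $z_t\in P(t)$. On an active block we have $c(b_n)\le t(b_n)$, so $z_t$ begins that block with $w(b_n)$. Consequently:

> $(**)$ No member of $S$ coincides with $z_t$ on infinitely many active blocks.

Now let $f\in S$, and let $t$ be the clock given by stability. Suppose that some $g\in P(t)$ coincides with $f$ on infinitely many active blocks. The error $g+z_t$ lies in $P(t)$, so $f+g+z_t\in S$. But this predicate equals $z_t$ on all those blocks, contrary to $(**)$. Hence $f\in\mathrm{Tight}(B,G)$. ∎

**Corollary 1.** *For a $G$-stable set $S$ of predicates, the following are equivalent:*

*(a) $S\subseteq\mathrm{Tight}(B,G)$ for some $B$;*

*(b) a strong machine identifies $S$;*

*(c) some machine identifies $S$;*

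*(d) some team infers $S$;*

*(e) $S$ is effectively meager.*

**Proof.** Part 1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. Lemma 2(a) gives (d)⇒(e), and part 2 gives (e)⇒(a). ∎

This says something about every team. The predicates $f$ having a clock $t$ such that $f\in P(G(t))$ and the team infers all of $f+P(t)$ form a $G$-stable set. So one strong machine identifies all of them.

**Remark 1.** The collapse does not go down to enumeration. Take dyadic blocks, $G(s)=2^s$, and any clock $t$. For $y=b_n+j\in B_n$, let $f(y)=0$ if program $j$ outputs 1 on $y$ within $2^{t(y)}$ steps, and let $f(y)=1$ otherwise. Then $f\in P(2^t)$, and $f$ differs from each member of $P(t)$ on almost every block. So $\mathrm{Tight}(B,G)$ is contained in no $P(t)$. The predicates in an r.e. set of total functions do lie in a single $P(t)$, so no such set contains $\mathrm{Tight}(B,G)$.

**Remark 2.** Stability was not used in proving $(**)$. Let $S$ be any effectively meager set, such as the set of predicates all of whose finite variants a given team infers. Take $B$ from part 2 and $M$ from part 1. By $(*)$ and $(**)$, for every clock $t$ the machine $M$ identifies $f+D_t+z_t$ for all $f\in S\cap P(G(t))$. Within each of these complexity classes, one cheap translation moves all of $S$ into the reach of $M$.

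## 4. Saturated Sets

We turn to the second accident, extra data interleaved with the observations. Here functions may take arbitrary values, and no clock is assumed to lie near their running times. The result will match Theorem A exactly.

Let $s$ be nondecreasing with $s(x)\ge x+2$, and let $s^{[c]}$ be the $c$-fold iterate of $x\mapsto s(x)^2$. Write $r\preceq s$ if $r\le s^{[c]}$ for some $c$. It is enough that the inequality hold almost everywhere. The functions $\preceq s$ include the polynomials and are closed under sums, products and composition. In particular, $\preceq$ is transitive.

For $h,f\in R$, say that $h$ is *no harder than* $f$ if for every program $j$ for $f$ there is a program $k$ for $h$ with $T_k\preceq T_j$. This relation is transitive. Say that $f$ *occurs in* $h$ if $f(x)=h(ax+b)$ for some $a\ge1$, some $b\ge0$, and all $x$. In that case $f$ is no harder than $h$.

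**Definition.** $h$ is a *cheap extension* of $f$ if $f$ occurs in $h$ and $h$ is no harder than $f$. A set $S\subseteq R$ is *saturated* if it is closed under joins and cheap extensions. It *contains arbitrarily difficult functions* if every $u\in R$ is no harder than some member of $S$.

Closure under cheap extensions is modeled on completeness: a problem that contains a complete problem and belongs to the same class is again complete.

**Theorem 2.**

1. *Every strongly identifiable subset of $R$ lies in a strongly identifiable saturated set that contains arbitrarily difficult functions.*
2. *For every team there are $u\in R$ and a strong machine $M$ with the following property. If $u$ is no harder than $f\in R$ and the team infers every cheap extension of $f$, then $M$ identifies $f$.*

**Proof.** 1. A strong machine can identify arbitrarily difficult functions ([1], §6, application 1). By the union theorem, we may assume that the given set contains such functions. By Theorem A its members are $\mathcal O$-honest for some $\mathcal O$.

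For $h\in R$ put $h_{a,b}(y)=h(ay+b)$ and
$$s_h(x)=x+2+\sum_{1\le a\le x}\ \sum_{b\le x}\ \sum_{y\le x}\mathcal O(h_{a,b},y).$$
Let $S'$ be the set of $h\in R$ having a program $k$ with $T_k\preceq s_h$.

Since $h_{1,0}=h$, every $\mathcal O$-honest function belongs to $S'$. Every member of $S'$ is honest for the operator $\mathcal O'(h,x)=s_h^{[x]}(x)$. So $S'$ is strongly identifiable.

If $f=h_{a,b}$, then $f_{a',b'}=h_{aa',\,ab'+b}$. Hence $s_f(x)\le s_h(ax+b)$, and so $s_f\preceq s_h$ whenever $f$ occurs in $h$. If $h$ is a cheap extension of $f\in S'$, then for suitable programs $j,k$ we have
$$T_k\preceq T_j\preceq s_f\preceq s_h,$$
so $h\in S'$. If $h=f_1\oplus f_2$ with $f_1,f_2\in S'$, then both occur in $h$. Both therefore have programs $j$ with $T_j\preceq s_h$, and combining these programs shows that $h\in S'$. Thus $S'$ is saturated.

2. We first find a procedure that defeats the team by adding data to any $f\in R$. We then show that if the team cannot be defeated cheaply, the running time of this procedure bounds the complexity of $f$.

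Apply Lemma 1 to the family of all frames over $N$. We obtain $X=[u,I]$, with $I=\{ax+b\mid x\in N\}$, and sets $U_n$. Let $H(f,g)$ agree with $u$ outside $I$ and take the value $(f\oplus g)(x)$ at $ax+b$. Then $H(f,g)\in X$, and $f$ occurs in $H(f,g)$. The first $p$ values of $H(f,g)$ depend only on the first $p$ values of $f$ and $g$.

> $\Gamma^f(\sigma)=$ "Search for a proper extension $\tau$ of $\sigma$, with all entries at most $|\tau|$, such that the first $|\tau|$ values of $H(f,\tau00\cdots)$ extend a sequence whose cylinder is enumerated into $U_{|\sigma|}$. Output $\tau$."

The search ends for every $f\in R$. Indeed, $\{H(f,g)\mid g\text{ extends }\sigma\}$ is a frame inside $X$, so it meets $U_{|\sigma|}$. A long enough initial segment of a witnessing $g$, padded with zeros, serves as $\tau$.

Let oracle queries be written in unary. Let $\gamma(f,p)$ be the largest running time of $\Gamma^f(\sigma)$ over the finitely many $\sigma$ of length $p$ with entries at most $p$. Then $\gamma$ is a recursive operator from $R$ to $R$. Let $M$ be a strong machine that identifies the $2^\gamma$-honest functions.

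Now let $f$ satisfy the hypotheses. We build a function $g$ by running $\Gamma$ in a race against programs for $f$. The use of a counter that waits for each success follows Ladner's delayed diagonalization [10].

> "Begin with $\sigma$ empty and $k=0$. Repeat the following stage.
>
> Let $p=|\sigma|$. Disregard each $j\le k$ for which some $y\le p$ has $\Phi_j(y)\le p$ and $\phi_j(y)\ne f(y)$. Let $m\le\infty$ be the minimum of $T_j(p)$ over the remaining $j\le k$, with $m=\infty$ if none remain.
>
> If $\Gamma^f(\sigma)$ halts within $m$ steps, replace $\sigma$ by its output and increase $k$ by 1. Otherwise append 0 to $\sigma$."

A stage is carried out by testing, for $s=0,1,2,\dots$, first whether $\Gamma^f(\sigma)$ halts within $s$ steps and then whether a remaining $j$ has $T_j(p)\le s$. Every stage ends and lengthens $\sigma$. Throughout, $k$ and the entries of $\sigma$ are at most $|\sigma|$. So the segments $\sigma$ define a function $g\in R$.

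*The counter $k$ is bounded.* Suppose not. Each increase puts $H(f,g)$ into $U_p$ for a new $p$. Hence $H(f,g)\in X\cap\bigcap_pU_p$, and the team does not infer it.

Let $j$ be any program for $f$. It is never disregarded, so $m\le T_j(p)$ at all but finitely many stages. The value $g(x)$ is determined by the at most $x+1$ stages with $p\le x$. With an oracle for $f$, it can therefore be computed in $T_j(x)^c$ steps, for some constant $c$. Every query is at most $T_j(x)^c$. Answering the queries with program $j$ computes $g(x)$ in time polynomial in $T_j(T_j(x)^c)$, and this bound is $\preceq T_j$.

As $j$ was arbitrary, $g$ is no harder than $f$. So is $u$, by hypothesis. Thus $H(f,g)$ is a cheap extension of $f$ that the team does not infer, a contradiction.

*The function $f$ is $2^\gamma$-honest.* Let $k$ be the final value of the counter. Let $J$ be the set of $j\le k$ such that $\phi_j$ agrees with $f$ wherever it converges. For every large $p$ there is a stage with $|\sigma|=p$, its remaining programs are exactly those in $J$, and it appends 0. So for every large $p$,
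$$T_j(p)<\gamma(f,p)\qquad\text{for some }j\in J.$$

Let program $i$ run the programs in $J$ in parallel and output the first answer. By the displayed inequality it is total, so it computes $f$. For large $p$, its time $\Phi_i(p)$ is bounded by a fixed polynomial in $\gamma(f,p)$, and $\gamma(f,p)>p$. Hence $\Phi_i(p)\le2^{\gamma(f,p)}$ for almost all $p$, and $M$ identifies $f$. ∎

**Corollary 2.** *Let $S\subseteq R$ be saturated and contain arbitrarily difficult functions. If some team infers $S$, then a strong machine identifies $S$. Its members are then everywhere $\mathcal O$-compressed for a single operator $\mathcal O$.*

**Proof.** Take $u$ and $\gamma$ from part 2, and fix $f_0\in S$ such that $u$ is no harder than $f_0$. Let $f\in S$. Then $f\oplus f_0$ and all its cheap extensions belong to $S$, and $u$ is no harder than $f\oplus f_0$. So $f\oplus f_0$ is $2^\gamma$-honest. Running its program on even arguments shows that $f$ is honest for
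$$\mathcal O(f,x)=\big(x+2+2^{\gamma(f\oplus f_0,\,2x)}\big)^x.$$
Since $f_0$ is fixed, this is a recursive operator from $R$ to $R$. Apply Theorem A. ∎

Together with part 1, this describes the power of strong machines without mentioning strongness. *A subset of $R$ is strongly identifiable if and only if it lies in a saturated set that contains arbitrarily difficult functions and is inferred by some team.* In particular, the Blums' approximations to the halting problem lie in such a set.

## 5. Applications

**1. Matching upper and lower bounds.** Let $r\in R$ be nondecreasing. One strong machine identifies every language $L$ for which there is a nondecreasing time-constructible $\tau(n)\ge n$ such that

(a) $L\in\mathrm{DTIME}(r(\tau(n)))$, and

(b) no language in $\mathrm{DTIME}(\tau(n))$ agrees with $L$ on all strings of length $n$ for infinitely many $n$.

To see this, define $d$ and $\beta$ from the dyadic blocks. The language accepted by $d$ within $\tau(n)$ steps lies in $\mathrm{DTIME}(\tau)$. By (b), for large $n$ the program $d$ does not reproduce $L$ on block $n$ within $\tau(n)$ steps. The block found by $\beta(L,x)$ has $n\ge x$, so $\beta(L,x)>\tau(x)$ for almost all $x$. The string numbered $x$ has length at most $x$. By (a), therefore, $L$ is honest for
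$$\mathcal O(f,x)=x\,\big(r(\beta(f,x))+x\big).$$

The machine is not told $\tau$. Unlike application 1 of [1], this requires no recursive bound on the number of exceptions to the lower bound.

**2. Optimal programs are not enough.** It matters that (b) also covers algorithms that are wrong at other lengths. Let $S$ be the set of predicates having a program $i$ that is optimal in the following sense: for each program $j$ for the same predicate there is a $c$ with $T_i(x)\le(x+2+\Phi_j(x))^c$ for all $x$. No team infers $S$.

The set $S$ is closed under finite variants. So if a team inferred it, Lemma 2 would supply words $w(p)$. Choose a clock $t$ that bounds the time to compute them. We define $f$ by a variant of the usual cancellation argument, starting with $k=0$ and copying $w(0)$.

> "At $x$, look for the least uncancelled $j\le k$ with $\Phi_j(x)\le t(x)$. If there is one, cancel it, choose a bit $f(x)\ne\phi_j(x)$, and begin copying $w(x+1)$ at $x+1$. Otherwise write the next bit of the current word. If that completes the word, increase $k$ by 1 and begin copying $w(x+1)$ at $x+1$."

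Each value of $k$ allows at most $k+1$ interruptions, so infinitely many words are completed. The values $f(0),\dots,f(x)$ are computed in time polynomial in $t(x)$. A program $j$ for $f$ is never cancelled. Once $k\ge j$ and the cancellations below $j$ have ended, it must therefore satisfy $\Phi_j(x)>t(x)$. Thus $f\in S$, which contradicts the choice of the words.

**3. Hardness on average.** Fix a gap $G$. One strong machine identifies every predicate $f$ having a clock $t$ such that $f\in P(G(t))$ and each member of $P(t)$ differs from $f$ on a set of positive lower density.

Take $b_n=2^{n^2}-1$. Since $b_n/b_{n+1}\to0$, two predicates that coincide on infinitely many blocks differ on a set of lower density zero. So these $f$ belong to $\mathrm{Tight}(B,G)$. They include the members of $P(G(t))$ that are pseudorandom in the sense of agreeing with each member of $P(t)$ with limiting frequency $1/2$.

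**4. Almost all predicates of a given complexity.** Let $M$ be the machine of Theorem 1 for the blocks of application 3. For every clock $t$, it identifies almost every member of $P(t)$, in the sense of Lutz's resource-bounded measure [11].

By $(*)$, each member of $P(t)$ that $M$ misses coincides with $D_t$ on infinitely many blocks. Consider a gambler who sets aside capital $2^{-n-1}$ for block $n$ and stakes all of it, with its winnings, on the successive bits of $D_t$ in that block. The total capital after $m$ bits is computable in time polynomial in $t(m)$. If $f=D_t$ on block $n$, then after $b_{n+1}$ bits the capital is at least
$$2^{\,b_{n+1}-b_n-n-1}=2^{(1-o(1))\,b_{n+1}}.$$
So the exceptions have measure zero, and even dimension zero, for gamblers with this time bound.

Fortnow et al. [4] found that the complements of identifiable sets are large when measured among all recursive predicates. Measured one class $P(t)$ at a time, a single machine misses almost nothing.

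**5. Unions.** Suppose that each of $S_1,S_2$ is either stable for some gap, or saturated with arbitrarily difficult functions. If each is inferred by a team, then a strong machine identifies $S_1\cup S_2$. This follows from Corollaries 1 and 2 and the union theorem. The failure in Example 1 cannot occur among these sets.

## 6. Open Problems

① The proof of Theorem 2 composes a running time with itself, because $\Gamma$ may look far ahead in $f$. Does the theorem hold if "no harder" allows only polynomial overhead?

② Suppose that a machine must tolerate only those errors in $P(t)$ that change a set of upper density at most $\delta$. For which $\delta$ can it always be replaced by a strong machine?

③ Characterize the identifiable saturated sets that do not contain arbitrarily difficult functions. Find analogues of Theorems 1 and 2 for partial functions.

## 7. Conclusion

The Blums proved their criteria best possible among strong machines. On stable sets of predicates, and on saturated sets with arbitrarily difficult functions, those criteria are best possible among all machines and all finite teams. For such sets of total functions, both open problems of [1] have the answer given by Theorem A.

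The result does not extend to all identifiable sets, as Examples 1 and 2 show, and our machines are no more efficient than those of [1]. What the proofs explain is why the a posteriori method should be singled out. A program written into the data can be erased or imitated cheaply. Under either of our assumptions, data that permit inference at all must reveal a bound on their own difficulty, and that bound is all a strong machine needs.
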